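# Adaptive Influence Blocking: A $(1-(1-1/T)^T-\varepsilon)$-Approximation with $k$ Nodes per Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Adaptive Influence Blocking (AIB) problem of Shi et al., a negative influence spreads in the live-edge graph of the Linear Threshold model. One layer of this graph, saved nodes included, is revealed after each round. A policy immunizes $k$ nodes in each of $T$ rounds to maximize the expected number of saved nodes. Shi et al. state a ratio of $1-e^{-(1-1/e)}-\varepsilon\approx0.469-\varepsilon$ against the best such policy.**

**In the same model we give a randomized policy with ratio $1-(1-1/T)^T-\varepsilon$, which exceeds $1-1/e-\varepsilon$ for every $T$. For each fixed $\varepsilon$, its expected running time is polynomial in $T$, linear in $k$, and $O(n^2\log n)$ in the number $n$ of nodes. The dependence on the network size is nearly linear when the total incoming weight of every node is bounded away from one. The degree of the polynomial in $T$ grows with $1/\varepsilon$.**

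***Keywords*—influence blocking; adaptive policy; approximation algorithm**

## I. Introduction

A rumor or an infection can be contained by immunizing nodes just before it reaches them. Since the spread is random, it pays to decide round by round. Shi, Wang, Ye, Chen, Feng and Chen [1] formalized this as the *Adaptive Influence Blocking* (AIB) problem. Their main result concerns the $k$-nodes-per-Round ($k$-R) setting with $T$ rounds. It states that greedy selection achieves $1-e^{-(1-1/e)}-\varepsilon$ times the adaptive optimum. We know of no better published ratio.

No analysis of greedy selection can go beyond $1/2$. Take $k=1$, $T=2$ and a tree with all weights 1. The seed has children $a$ and $b$. Node $a$ has $D$ leaves, and $b$ has one child, which has $D$ leaves. Greedy takes $b$ and then a leaf, saving $D+3$ nodes. Taking $a$ and then the child of $b$ saves $2D+2$. A better policy must anticipate its own later decisions, which depend on exponentially many possible observations.

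We show how to do this in polynomial time. Write

$$\rho_T=1-(1-1/T)^T .$$

Thus $\rho_2=0.75$, $\rho_5>0.672$, and $\rho_T>1-1/e>0.632$ for all $T$. The table compares the guarantees on a network with $n$ nodes and $m$ edges. The parameter $\Lambda\le n$ bounds the mean length of a reverse walk (Section III), and $\tilde O$ hides a logarithmic factor.

| Result | Ratio, up to $\varepsilon$ | Time |
|---|---|---|
| [1, Theorem 1] | $0.469$ | $\tilde O(k^3Tn^2m/\varepsilon^2)$ |
| [1, Theorem 3] | $0.469$ | $\tilde O(kT(n+m)/\varepsilon^2)$ |
| Theorem 1(a) | $1-1/e$ | $k(T/\varepsilon)^{\tilde O(1/\varepsilon)}(m+n\Lambda)\log n$ |
| Theorem 1(b) | $\rho_T$ | $k(T/\varepsilon)^{\tilde O(1/\varepsilon^3)}(m+n\Lambda)\log n$ |

Our contributions are as follows. (1) We prove that some nearly optimal adaptive policy has little overlap between its rounds. (2) Using this, we show that $O(\varepsilon^{-1}\log(T/\varepsilon))$ levels of small random tournaments reach the ratio $1-1/e-\varepsilon$. (3) We sample these tournaments exactly, at a cost that grows by a factor $\varepsilon^{-O(1)}$ per level. Hence the exponents of $k$ and $n$ do not depend on $\varepsilon$. (4) A second policy, used for short horizons, raises the ratio to $\rho_T-\varepsilon$.

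The results are theoretical, and the dependence on $\varepsilon$ is much worse than in [1]. Proofs are deferred to the appendix.

## II. Related Works

Most work on influence blocking fixes the intervention in advance, for instance by deleting edges [2] or nodes [3]. The analysis in [1] instead invokes adaptive submodularity [4], which requires that conditional expected gains never increase with new observations. AIB does not have this property. On a path $s\to a\to b$ with seed $s$ and weights $1/2$ and $1$, the gain of immunizing $b$ in round 2 rises from $1/2$ to $1$ once $a$ is seen to be infected. Our proofs use no result of [1].

On a deterministic tree, AIB is the firefighter problem. There greedy achieves $1/2$ [5], LP rounding achieves $1-1/e$ [6], and a PTAS exists [7]. These algorithms know the tree in advance. A different stochastic firefighter model is studied in [8]. For non-adaptive selection, $1-1/e$ follows from submodular maximization over a matroid [9]. The constant $\rho_T$, and the inequality behind it, are known from maximum coverage with frequency $T$ [10].

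General sampling methods for multistage problems take time exponential in the horizon [11]. Closest to our method are Cetin, Chen and Goldberg [12] and Zhang and Jaillet [13]. They run a first-order method on the whole scenario tree and evaluate recursively only the coordinates needed. We borrow this idea. The packing guarantee of [12] has additive error $\varepsilon T$ under normalization and sparsity assumptions. We need a multiplicative guarantee for every $T$, even when rare events carry all the value.

Several other ingredients have precedents. Keeping only the $O(kT/\varepsilon)$ largest sets is the idea of Skowron and Faliszewski [14] for bounded-frequency coverage. Our tournaments are a sampled form of proportional response [15]. Simulating logarithmically many levels at geometric sampling rates is inspired by Kapralov et al. [16]. Reverse sampling is due to Borgs et al. [17], and our second policy uses Frank–Wolfe steps [18].

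## III. Preliminaries

### A. Linear Threshold Model and Live-Edge Graph

Let $G=(V,E)$ have weights $p_{uv}\ge0$ with $\sum_up_{uv}\le1$, and let $S$ be the seed set. As in [1], we use the live-edge form of the Linear Threshold (LT) model [19]. Each $v\notin S$ independently picks $u$ as its *parent* with probability $p_{uv}$, and has no parent with the remaining probability.

Put $V_0=S$, and let the *layer* $V_t$ consist of the nodes whose parent is in $V_{t-1}$. A node $u\in V_\ell$ with $\ell\ge1$ is *reached*. It has a unique path $u_1,\dots,u_\ell=u$ with $u_t\in V_t$.

### B. Observations and Reverse Walks

Following [1, Section IV-A], the observation $\phi_t$ consists of the layers up to $V_t$ and the parents of their nodes, whether those nodes are infected or saved. It therefore does not depend on the policy.

Let $U_t$ be the set of nodes outside $V_0,\dots,V_{t-1}$. Given $\phi_{t-1}$, their parents are independent, each conditioned to avoid $V_0,\dots,V_{t-2}$.

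A *reverse walk* starts in $U_t$ and repeatedly moves to a parent drawn from this conditional law. It stops when the parent is absent, lies in $V_{t-1}$, or was already visited. A *sweep* runs one independent reverse walk from every node of $U_t$.

Let $\Lambda\ge1$ bound the expected number of nodes on a reverse walk, over all observations and starting nodes. We may always take $\Lambda=n$. If $\sum_up_{uv}\le1-\gamma$ for all $v$, each step stops with probability at least $\gamma$, so we may take $\Lambda=1/\gamma$. Arithmetic operations and elementary random draws have unit cost. With alias tables, a sweep takes expected time $O(m+n\Lambda)$.

For $v\in U_t$, let $q(v)=\Pr[v\in V_t\mid\phi_{t-1}]$, and let $s(v)\ge1$ be the expected number of walks in a sweep that visit $v$. Whether a parent chain arrives at $v$ does not depend on the parent of $v$. Hence the *gain* of $v$ is

$$g_t(v):=\mathbb E\big[\#\{u:u_t=v\}\mid\phi_{t-1}\big]=q(v)s(v).$$

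We drop $t$ when it is clear, and extend functions of nodes to sets by summation.

## IV. Adaptive Influence Blocking (AIB) Problem

### A. Problem Definition

A *$k$-R policy* chooses, in each round $t\le T$, a set $B_t\subseteq U_t$ of at most $k$ nodes. It may use $\phi_{t-1}$ and private randomness. A node $u\in V_\ell$ is *saved* if $u_t\in B_t$ for some $t\le\min\{\ell,T\}$. We assume $k\le n$ and $n\geq 2$.

***Definition** 1: Let $f(\pi)$ be the number of nodes saved by $\pi$, in expectation over the live-edge graph and the randomness of $\pi$. Let $\mathrm{OPT}$ be the maximum of $f$ over all $k$-R policies.*

***Theorem** 1: In the model of Section III, for every network, all $k,T\ge1$ and $0<\varepsilon\le1/2$, there are randomized $k$-R policies with the following guarantees.*

*(a) $f(\pi)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$, in expected total time*
$$k\,(T/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}(m+n\Lambda)\log n.$$

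*(b) $f(\pi)\ge(\rho_T-\varepsilon)\,\mathrm{OPT}$, in expected total time*
$$k\,(T/\varepsilon)^{O(\varepsilon^{-3}\log(1/\varepsilon))}(m+n\Lambda)\log n.$$

From now on $1/\delta\ge8$ is an integer, and

$$\theta=\delta/T,\qquad N=k/\theta .$$

Let $\Gamma_t=\max_{|B|\le k}g_t(B)$. Nodes of one layer have disjoint sets of descendants, so a policy acting only in round $t$ can earn $\mathbb E\Gamma_t$. Thus

$$\mathbb E\Gamma_t\le\mathrm{OPT}.\tag{1}$$

Summed over the rounds, the gains of a policy can be nearly $T\cdot\mathrm{OPT}$, because a path may be blocked many times. Our first lemma removes the factor $T$.

***Lemma** 1: There is a deterministic $k$-R policy $\pi^\circ$, with sets $O_t$, such that $f(\pi^\circ)\ge(1-\delta)\mathrm{OPT}$ and $\sum_t\mathbb E\,g_t(O_t)\le\mathrm{OPT}/\delta$.*

### B. Shortlists, Plans and Scores

Add $N$ isolated dummy nodes, giving $n'\le2n/\theta$ nodes in all. Selecting a dummy leaves a unit of budget unused.

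At the start of round $t$, estimate every $s(v)$ by averaging $R=\lceil12\theta^{-2}\ln(2n'/\theta)\rceil$ sweeps. The *shortlist* $A_t$ consists of the $N$ nodes of $U_t$ with the largest estimated gains. It is *good* if $g(b)\ge(1-\theta)g(v)$ for all $b\in A_t$ and $v\in U_t\setminus A_t$.

***Lemma** 2: Given $\phi_{t-1}$, the shortlist $A_t$ is good with probability at least $1-\theta$.*

The *history* in round $t$ is $h_t=(\phi_{t-1},A_1,\dots,A_t)$. Conditioning on the shortlists does not change the law of the remaining parents. A *scenario* $\omega$ is a live-edge graph together with all $T$ shortlists. A *target* is a pair $z=(\omega,u)$ with $u$ reached in $\omega$. For a function $d$ on targets and a history $h$ of round $t$, put

$$\langle d\rangle=\mathbb E\sum_{u\text{ reached}}d(\omega,u),\qquad w_h(v;d)=\mathbb E\Big[\sum_{u:\,u_t=v}d(\omega,u)\,\Big|\,h\Big].$$

A *plan* $x$ assigns a number $x_h(v)\ge0$ to every history $h$ and node $v\in U_t$. Its *load* on a target with $u\in V_\ell$ is $L_x=\sum_{t\le\min\{\ell,T\}}x_{h_t}(u_t)$. Conditioning on $h_t$ gives

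$$\langle d\,L_x\rangle=\sum_{t}\mathbb E\sum_vx_{h_t}(v)\,w_{h_t}(v;d).\tag{2}$$

Suppose $0\le d\le1$, and let $C_h(d)=\mathbb E[\sum_{u\text{ reached}}(1-d(\omega,u))\mid h]$. Then $0\le w_h(v;d)\le g(v)$. Since a path has at most one node in each layer,

$$\sum_v\big(g(v)-w_h(v;d)\big)\le C_h(d),\qquad \mathbb E\,C_{h_t}(d)=\langle1-d\rangle.\tag{3}$$

Algorithm 1 estimates $w_h(v;d)$. It forces the spread through $v$, so it works however small $q(v)$ is.

**Algorithm 1: Probe$(h,v)$**

1. If $q(v)=0$, return $Z=0$.
2. Run a sweep. Let $H$ be the set of nodes whose walks visit $v$, and set $Z=q(v)|H|$.
3. Pick $u\in H$ uniformly, and fix the parents drawn by its walk up to its arrival at $v$.
4. Draw the parent of $v$ conditioned to lie in $V_{t-1}$. Draw the parents of the remaining nodes of $U_t$ afresh, given $\phi_{t-1}$.
5. Draw the shortlists of the later rounds, completing $h$ to a scenario $\omega$. Return $Z$ and $z=(\omega,u)$.

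A *$d$-score* of $v$ is obtained from a fresh probe. It equals $Z$ with probability $d(z)$ and is $0$ otherwise. If $q(v)=0$, the score is $0$.

***Lemma** 3: For $0\le d\le1$, a $d$-score $X$ of $v$ satisfies $\mathbb EX=w_h(v;d)$ and $\mathbb EX^2\le2g(v)\,w_h(v;d)$.*

### C. Tournament Policy: $\pi^{\mathrm{tour}}$

Let $M=\delta^{-2}$, and let $I$ be the least positive integer with

$$(1+\delta)^{I/2}\ge1+IM/\theta.\tag{4}$$

Then $I=O(\delta^{-1}\log(T/\delta))$. We define plans $x^0,\dots,x^I$ by induction, for all histories at once. Each is supported on the current shortlist and has total mass $k$. Start with $x^0_h(v)=\theta$ on the shortlist. Write $L_i=L_{x^i}$ and $d_i=e^{-L_i}$.

A *level-$i$ tournament* at $h$ draws $M$ independent entrants from the distribution $x_h^i/k$. Each receives an independent $d_i$-score. One entrant wins, with probability proportional to its score. If all scores are zero, the winner is uniform.

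Let $r_h^i(v)$ be $M$ times the probability that the first entrant wins, given that it is $v$. Define

$$x_h^{i+1}(v)=x_h^i(v)\,\mu_h^i(v),\qquad \mu_h^i(v)=\frac{1+r_h^i(v)}2\in[1/2,M].\tag{5}$$

By symmetry, the winner is $v$ with probability $x^i_h(v)r_h^i(v)/k$. So $x_h^{i+1}/k$ is the equal mixture of $x_h^i/k$ and the law of the winner.

In round $t$, the policy $\pi^{\mathrm{tour}}$ immunizes $k$ independent draws from $\bar x_{h_t}/k$, where $\bar x=\frac1I\sum_{i<I}x^i$.

***Theorem** 2: $f(\pi^{\mathrm{tour}})\ge(1-1/e-10\delta)\,\mathrm{OPT}$.*

### D. Contest Policy: $\pi^{\mathrm{con}}$

Independent draws may repeat a node. To reach $\rho_T$ we avoid this waste. Call a plan *feasible* if $x_h(v)\le1$ and $\sum_vx_h(v)\le k$ for all $h,v$. Put

$$\Phi(y)=1-(1-y/T)^T,\quad K=\theta^{-3},\quad Q=\theta^{-4},\quad \eta=\delta/T^2,\quad J=\lceil\eta^{-1}\ln(1/\delta)\rceil .$$

For this policy we start from $x^0=0$ and use $d_i=\Phi'(L_i)$, again with $L_i=L_{x^i}$.

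A *level-$i$ contest* at $h$ draws $K$ independent uniform entrants from the shortlist. Each is rated by the mean of $Q$ independent $d_i$-scores. The $\theta K$ best-rated entrants win, with ties broken at random.

Let $y_h^i(v)$ be the probability that the first entrant wins, given that it is $v$, and let $y^i_h$ vanish off the shortlist. By symmetry $\sum_vy_h^i(v)=N\theta=k$. Hence all the plans

$$x^{i+1}=(1-\eta)x^i+\eta y^i$$

are feasible.

In round $t$, the policy $\pi^{\mathrm{con}}$ estimates $x^J_{h_t}(v)$, for each $v\in A_t$, by the mean of $Q$ independent coins with that success probability. If the estimates sum to more than $k$, it scales them to sum to $k$. It then draws a set of at most $k$ nodes with these marginals by *systematic sampling*. That is, it lays the marginals end to end as half-open intervals and takes those that meet $\xi+\mathbb Z$, for uniform $\xi\in[0,1)$.

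***Theorem** 3: $f(\pi^{\mathrm{con}})\ge(\rho_T-11\delta)\,\mathrm{OPT}$.*

No larger constant can be proved by comparison with the natural fractional relaxation.

***Proposition** 1: For all $k,T,D\ge1$ there is an instance with $\mathrm{OPT}\le\rho_TD+kT^2$ and a feasible plan $x$ with $\langle\min\{1,L_x\}\rangle\ge D$.*

## V. Scalable Implementations

The plans above have exponentially many coordinates. We never store them. Both policies only need samples, and we generate these exactly. Every recursive call uses fresh randomness.

### A. Implementation of the Tournament Policy

A level-$i$ tournament needs draws from $x^i_h/k$ and coins with success probability $e^{-L_i(z)}$. Algorithm 2 obtains both from tournaments of lower levels.

**Algorithm 2: Recursive sampling**

*Draw$(h,i)$*

1. If $i=0$, return a uniform node of the shortlist.
2. With probability $1/2$, return Draw$(h,i-1)$. Otherwise return the winner of a level-$(i-1)$ tournament at $h$.

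*Coin$(h,v,j)$*

1. Run a level-$j$ tournament at $h$ with the first entrant fixed to $v$.
2. Succeed with probability $(1+M)/(2M)$ if the first entrant wins, and with probability $1/(2M)$ otherwise.

*Test$(z,i)$, for $z=(\omega,u)$*

1. Let $P$ be the set of rounds $t\le T$ in which $u_t$ exists and lies in $A_t$.
2. Perform a Poisson number of trials, with mean $|P|\theta M^i$, one at a time. A trial picks $t\in P$ uniformly and calls Coin$(h_t,u_t,j)$ for $j=0,\dots,i-1$, stopping at the first failure. It succeeds if no coin fails.
3. Return $0$ as soon as a trial succeeds. Return $1$ if none does.

Here $h_t$ and $A_t$ are read from the simulated scenario $\omega$. The two early stops ensure that the expensive coins, those with $j$ close to $i$, are seldom called.

### B. Implementation of the Contest Policy

We have $x^i=\sum_{j<i}\eta(1-\eta)^{i-1-j}y^j$. To toss a coin with success probability $x^i_h(v)$, pick $j<i$ with probability $\eta(1-\eta)^{i-1-j}$. Fail if no index is picked or if $v$ is off the shortlist. Otherwise run a level-$j$ contest with first entrant $v$, and succeed if that entrant wins.

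To toss a coin with success probability $d_i(z)=(1-L_i(z)/T)^{T-1}$, make $T-1$ independent trials. Each picks $t\le T$ uniformly and tosses a coin for $x^i_{h_t}(u_t)$, failing if $u_t$ does not exist. Output $1$ exactly when all trials fail.

***Theorem** 4: These procedures realize both policies exactly. The expected total time is $k(T/\delta)^{O(a)}(m+n\Lambda)\log n$, where $a=\delta^{-1}\log(1/\delta)$ for $\pi^{\mathrm{tour}}$ and $a=T^2\delta^{-1}\log(1/\delta)$ for $\pi^{\mathrm{con}}$.*

## VI. Conclusion and Future Work

In the $k$-R setting and observation model of [1], we raised the approximation ratio from about $0.469-\varepsilon$ to $1-(1-1/T)^T-\varepsilon$, in expected polynomial time for each fixed $\varepsilon$. Three questions remain. The first is whether the time can also be polynomial in $1/\varepsilon$. The second is whether a larger ratio is computationally hard, since Proposition 1 only limits one relaxation. The third is what can be achieved when only the nodes actually infected are visible. The observations then depend on the policy, and our proofs do not cover that case.

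## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

*Proof:* Let the *state* before round $t$ consist of the layers $V_0,\dots,V_{t-1}$ and the set $W\subseteq V_{t-1}$ of unsaved nodes. Credit each saved node to the first immunized node on its path. Given the past, an action $B$ earns $\sum_{v\in B}\Pr[\text{parent of }v\in W\mid\phi_{t-1}]\,s(v)$ in expectation. This reward and the law of the next state depend only on the state and on $B$.

By backward induction, there is an optimal deterministic policy $\pi^*$ whose sets $B_t^*$ depend only on the state. We may assume that it selects only nodes with $q(v)>0$.

The policy $\pi^\circ$ simulates $\pi^*$, which is possible because $\phi_{t-1}$ determines the state of $\pi^*$. For $v\in B_t^*$, let $\alpha_v$ be the probability that the parent of $v$ is unsaved *under $\pi^\circ$*, given $\phi_{t-1}$ and $v\in V_t$. Set $O_t=\{v\in B_t^*:\alpha_v\ge\delta\}$. Crediting first immunized nodes gives

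$$\mathrm{OPT}\ge f(\pi^\circ)=\sum_t\mathbb E\sum_{v\in O_t}\alpha_vg_t(v)\ge\delta\sum_t\mathbb E\,g_t(O_t).$$

To bound the loss, credit last immunized nodes instead. For $v\in B_t^*$, let $Y_{t,v}$ count the nodes $u$ with $u_t=v$ whose path meets no $B^*_{t'}$ in a later round $t'$. Then $\sum_t\mathbb E\sum_{v\in B_t^*}Y_{t,v}=\mathrm{OPT}$.

Condition on $\phi_{t-1}$ and on $v\in V_t$, where $v\in B_t^*$. Changing the parent of $v$ within $V_{t-1}$ changes no layer. It also changes no state of $\pi^*$, because $\pi^*$ saves $v$ in any case. So $Y_{t,v}$ is a function of the other parents, and is conditionally independent of the parent of $v$.

A node counted by $Y_{t,v}$ is unsaved under $\pi^\circ$ only if $v\notin O_t$ and the parent of $v$ is unsaved under $\pi^\circ$. Therefore

$$\mathrm{OPT}-f(\pi^\circ)\le\sum_t\mathbb E\sum_{v\in B_t^*\setminus O_t}\alpha_vY_{t,v}\le\delta\,\mathrm{OPT}.\qquad\blacksquare$$

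### B. Proof of Lemma 2

*Proof:* The number of visits to $v$ in $R$ sweeps is a sum of independent indicators with mean $Rs(v)\ge R$. By the Chernoff bound, its relative error exceeds $\theta/2$ with probability at most $2e^{-\theta^2R/12}\le\theta/n'$. The values $q(v)$ are computed exactly. A union bound and the inequality $(1-\theta/2)/(1+\theta/2)\ge1-\theta$ finish the proof. ∎

### C. Proof of Lemma 3

*Proof:* Assume $q=q(v)>0$. For $u\in H$, let $z_u$ be the target obtained by completing the walk of $u$ as in Algorithm 1. Averaging over the uniform choice from $H$ gives

$$\mathbb EX=q\sum_u\mathbb E[\mathbf 1_{u\in H}\,d(z_u)],\qquad \mathbb EX^2=q^2\sum_u\mathbb E[\mathbf 1_{u\in H}\,|H|\,d(z_u)].$$

Fix a simple parent chain $\sigma$ from $u$ to $v$ in $U_t$. The walk of $u$ begins with $\sigma$ with probability $\Pr[\sigma\text{ is live}\mid h]$. Multiplying by $q$ gives $\Pr[\sigma\text{ is live},\,v\in V_t\mid h]$. The completion has the law of the scenario given this event and $h$. Summing over $\sigma$ and $u$ yields $\mathbb EX=w_h(v;d)$.

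The other walks are independent of the walk of $u$ and of its completion. So the factor $|H|$ may be replaced by its conditional mean, which is at most $1+s(v)\le2s(v)$. This gives $\mathbb EX^2\le2qs(v)\,w_h(v;d)$. ∎

### D. Proof of Theorem 2

*Proof:* Let $\bar L=L_{\bar x}$, $\bar d=e^{-\bar L}$ and $F=\langle1-\bar d\rangle$. Given the scenario, all draws are independent, and $(1-x/k)^k\le e^{-x}$. Thus a target is unsaved with probability at most $\bar d$, and

$$F\le f(\pi^{\mathrm{tour}})\le\mathrm{OPT}.\tag{6}$$

In Steps 1 to 3 we fix a history with shortlist $A$ and omit it from the notation. Put $w^i(v)=w(v;d_i)$ and $\bar w(v)=w(v;\bar d)$. Let $\lambda^i=\frac1k\sum_vx^i(v)w^i(v)$ be the mean score of an entrant, and let $\bar\lambda=\frac1I\sum_{i<I}\lambda^i$.

*Step 1: one tournament.* Let the first entrant be $v\in A$, with score $X$. Let $Y$ be the sum of the other scores. It is independent of $X$ and has mean $(M-1)\lambda^i$. By Cauchy–Schwarz and Lemma 3, with $0/0=0$,

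$$w^i(v)^2\le\mathbb E\Big[\frac X{X+Y}\Big]\,\mathbb E[X(X+Y)]\le\frac{r^i(v)}M\,w^i(v)\big(2g(v)+M\lambda^i\big).$$

Hence

$$w^i(v)\le r^i(v)\big(\lambda^i+2\delta^2g(v)\big).\tag{7}$$

Every target returned by a probe of $v$ has $L_i\ge x^i(v)$, so $\Pr[X>0]\le e^{-x^i(v)}$. An entrant with score zero wins with probability at most $1/M$. Thus $r^i(v)\le1+Me^{-x^i(v)}$, and (5) gives $x^{i+1}(v)\le x^i(v)+M$.

*Step 2: shortlisted nodes.* Since $r^i(v)\le\mu^i(v)^2$, the last bound and (4) give

$$\prod_{i<I}r^i(v)\le\Big(\frac{x^I(v)}{\theta}\Big)^2\le(1+IM/\theta)^2\le(1+\delta)^I.$$

We have $\bar d=\prod_{i<I}d_i^{1/I}$. Hölder's inequality, (7) and the AM–GM inequality show that, for $v\in A$,

$$\bar w(v)\le\prod_{i<I}w^i(v)^{1/I}\le(1+\delta)\big(\bar\lambda+2\delta^2g(v)\big)\le(1+\delta)\bar\lambda+3\delta^2g(v).\tag{8}$$

*Step 3: all nodes.* Suppose $A$ is good, and let $C=C_h(\bar d)$. By (3), some $b\in A$ has $g(b)-\bar w(b)\le C/N$. By (8),

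$$(1-3\delta^2)g(b)\le(1+\delta)\bar\lambda+C/N.$$

For $v\notin A$ we have $\bar w(v)-3\delta^2g(v)\le(1-3\delta^2)g(v)$ and $g(v)\le g(b)/(1-\delta)$. Together with (8), this proves that every $v\in U_t$ satisfies

$$\bar w(v)\le(1+3\delta)\bar\lambda+3\delta^2g(v)+2C/N.\tag{9}$$

*Step 4: comparison with $\pi^\circ$.* Let $\psi(y)=ye^{-y}$ for $y\le1$ and $\psi(y)=1/e$ for $y\ge1$. This function is concave, and

$$ye^{-y}\le\psi(y)\le\min\{1/e,\ 1-e^{-y}\}.\tag{10}$$

By (2), Jensen's inequality and (6),

$$k\sum_t\mathbb E\bar\lambda_{h_t}=\frac1I\sum_{i<I}\langle L_ie^{-L_i}\rangle\le\langle\psi(\bar L)\rangle\le F\le\mathrm{OPT}.$$

Let $o$ be the indicator that a target is saved by the policy $\pi^\circ$ of Lemma 1. By (2), $\langle o\bar d\rangle\le\sum_t\mathbb E\,\bar w_{h_t}(O_t)$. By Lemma 2 and (1), shortlists that are not good contribute at most $\theta\sum_t\mathbb E\Gamma_t\le\delta\,\mathrm{OPT}$ to this sum. On good shortlists we apply (9), Lemma 1 and (3). As $kT/N=\delta$,

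$$\langle o\bar d\rangle\le(1+3\delta)\langle\psi(\bar L)\rangle+3\delta\,\mathrm{OPT}+2\delta F+\delta\,\mathrm{OPT}\le\langle\psi(\bar L)\rangle+9\delta\,\mathrm{OPT}.$$

Checking the cases $o=0$ and $o=1$ with (10) gives the pointwise inequality

$$1-\bar d\ge(1-1/e)\,o+\psi(\bar L)-o\bar d.$$

Hence $F\ge(1-1/e)(1-\delta)\mathrm{OPT}-9\delta\,\mathrm{OPT}$, and (6) completes the proof. ∎

### E. Proof of Theorem 3

*Proof:* For a feasible plan put $F(x)=\langle\Phi(L_x)\rangle$. Systematic sampling from $x$, independently in each round, saves a target with probability

$$1-\prod_t\big(1-x_{h_t}(u_t)\big)\ge\Phi(L_x),\tag{11}$$

by AM–GM. So $F(x)\le\mathrm{OPT}$. Let $x^*$ be the indicator plan of an optimal deterministic policy. Its load is at least 1 on every target it saves, so $F(x^*)\ge\rho_T\mathrm{OPT}$.

*Step 1: one contest.* Fix a level $i$ and a history with shortlist $A$. Write $w(v)=w_h(v;d_i)$ and $\Gamma=\Gamma_t$. Splitting $A$ into $1/\theta$ sets of size $k$ shows that $g(A)\le\Gamma/\theta$. By symmetry,

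$$\sum_vy^i(v)w(v)=\frac NK\,\mathbb E\sum_{\text{winners}}w .$$

Let $B\subseteq A$ with $|B|\le k$. Mark the entrants that lie in $B$. If there are more than $\theta K=\theta^{-2}$ of them, keep the mark on a uniformly random $\theta^{-2}$ of them.

Given that one entrant is a specified node of $B$, the number $Y$ of other entrants in $B$ has mean and variance at most $\theta^{-2}$. That entrant loses its mark with probability at most

$$\theta^2\,\mathbb E(1+Y-\theta^{-2})_+\le\theta^2(1+\theta^{-1})\le2\theta .$$

The total rating of the winners is at least that of the marked entrants. So their total $w$-value is at least that of the marked entrants, minus the sum of all absolute rating errors. By Lemma 3, the rating of $v$ has mean absolute error at most $\sqrt{2/Q}\,g(v)\le2\theta^2g(v)$. Therefore

$$\sum_vy^i(v)w(v)\ge(1-2\theta)w(B)-2\theta^2g(A)\ge w(B)-4\theta\Gamma.\tag{12}$$

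*Step 2: arbitrary sets.* Let $B\subseteq U_t$ with $|B|\le k$, and suppose $A$ is good. By (3), at least $N/2\ge k$ nodes $b\in A$ satisfy $w(b)\ge g(b)-2C_h(d_i)/N$. Replace the nodes of $B\setminus A$ by distinct such nodes outside $B$. This lowers $w(B)$ by at most $\theta\Gamma+2\theta C_h(d_i)$, and (12) applies to the new set. If $A$ is not good, we lose at most $w(B)\le\Gamma$.

Apply this to the sets of $x^*$ and sum over the rounds. Since $1-\Phi'\le\Phi$, we have $\langle1-d_i\rangle\le F(x^i)\le\mathrm{OPT}$. By (1), (2), (3) and Lemma 2,

$$\langle d_iL_{y^i}\rangle\ge\langle d_iL_{x^*}\rangle-8\delta\,\mathrm{OPT}.\tag{13}$$

*Step 3: convergence.* A feasible plan has $0\le L_x\le T$ and, by (1) and (2), $\langle L_x\rangle\le T\,\mathrm{OPT}$. Thus $\langle(L_{y^i}-L_i)^2\rangle\le2T^2\mathrm{OPT}$. Also $-1\le\Phi''\le0$ on $[0,T]$. Taylor's formula, (13) and concavity give

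$$\begin{aligned}F(x^{i+1})-F(x^i)&\ge\eta\langle d_i(L_{y^i}-L_i)\rangle-\eta^2T^2\mathrm{OPT}\\&\ge\eta\big(F(x^*)-F(x^i)\big)-9\eta\delta\,\mathrm{OPT}.\end{aligned}$$

Hence $F(x^*)-F(x^J)\le\big((1-\eta)^J+9\delta\big)\mathrm{OPT}\le10\delta\,\mathrm{OPT}$.

*Step 4: execution.* The sum $\Sigma$ of the estimates in a round has mean at most $k$ and variance at most $k/Q$. Scaling lowers each estimate by at most $(\Sigma-k)_+/k$, whose mean is at most $\theta^2$. So, given the scenario, each $v\in A_t$ is selected with probability at least $x^J_{h_t}(v)-\theta^2$, and the rounds are independent.

The left side of (11) is increasing and 1-Lipschitz in each coordinate. Therefore

$$f(\pi^{\mathrm{con}})\ge F(x^J)-\theta^2\sum_t\mathbb E\,g_t(A_t)\ge F(x^J)-\delta\,\mathrm{OPT}\ge(\rho_T-11\delta)\mathrm{OPT}.\qquad\blacksquare$$

### F. Proof of Proposition 1

*Proof:* Take one seed, then $T$ layers of $kT$ nodes each, and then a layer of $D$ nodes. Every non-seed node picks a uniform parent in the preceding layer. The plan that gives $1/T$ to each node of layer $t$ in round $t$ has load 1 on the last layer.

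A policy immunizes at most a $1/T$ fraction of layer $t$, before seeing the parents of that layer. So the expected unsaved fraction of layer $t$ is at least $1-1/T$ times that of layer $t-1$. In expectation the policy saves at most $\rho_TD$ nodes of the last layer, and at most $kT^2$ others. ∎

### G. Proof of Theorem 4

*Proof:* A probe uses at most $TR+1$ sweeps and one live-edge sample. Whatever its input, its expected time is $(T/\delta)^{O(1)}(m+n\Lambda)\log n$. The same bound covers the $T$ shortlists of the actual run. It remains to prove exactness and to count probes.

*Tournament policy.* We prove exactness by induction on the level. Draw is correct by (5). Coin$(h,v,j)$ succeeds with probability $\mu_h^j(v)/M\ge1/(2M)$. If $P$ is empty, then $L_i(z)=0$ and Test returns 1. Otherwise, since $x^i=\theta\prod_{j<i}\mu^j$ on the shortlist, a trial succeeds with probability $L_i(z)/(|P|\theta M^i)$. If all trials were run, the number of successes would be Poisson with mean $L_i(z)$. So Test returns 1 with probability $e^{-L_i(z)}$.

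Each time Test$(z,i)$ calls coin $j$, the current trial goes on to succeed with conditional probability at least $(2M)^{-(i-j)}$. At most one successful trial is executed. Hence the expected number of calls to coin $j$ is at most $(2M)^{i-j}$.

Let $c_i$ be the largest expected number of probes in a level-$i$ tournament, over all histories and with the first entrant fixed or not. The tournament makes $M$ probes directly, and at most $M$ calls each to Draw and Test. A call to Draw runs at most one tournament of a lower level. Thus $c_0=M$ and

$$c_i\le M\Big(1+2\sum_{j<i}(2M)^{i-j}c_j\Big).$$

It follows by induction that $c_i\le M(8M^2)^i$. Indeed, for $i\ge1$ the bracket is then at most $1+\frac{2M}{4M-1}(8M^2)^i\le(8M^2)^i$.

The policy makes $kT$ calls to Draw. Its expected number of probes is at most

$$kTM(8M^2)^I=k(T/\delta)^{O(\delta^{-1}\log(1/\delta))}.$$

The Poisson trials are generated one at a time from exponential gaps. For $i=0$ at most one is run, and for $i\ge1$ each runs a tournament. So all other work is $O(I+T)$ per probe or top-level call.

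*Contest policy.* Exactness follows by induction from the two formulas in Section V-B. A contest makes $KQ$ probes directly and runs at most $KQT$ contests of lower levels. So a contest of level below $J$ makes at most $(2KQT)^J$ probes. The policy starts at most $TNQ$ contests, for a total of $k(T/\delta)^{O(J)}$ probes. Finally, $J=O(T^2\delta^{-1}\log(1/\delta))$. ∎

### H. Proof of Theorem 1

*Proof:* Take $\delta=1/\lceil20/\varepsilon\rceil$. By Theorem 2, $\pi^{\mathrm{tour}}$ has ratio at least $1-1/e-\varepsilon/2$. With Theorem 4, this proves (a).

For (b), suppose first that $T>1/\varepsilon$. Since $(1-1/T)^{T-1}\ge1/e$, we have $\rho_T\le1-1/e+1/(eT)\le1-1/e+\varepsilon/2$. So $\pi^{\mathrm{tour}}$ already has ratio at least $\rho_T-\varepsilon$.

If $T\le1/\varepsilon$, use $\pi^{\mathrm{con}}$. Theorem 3 gives the ratio, and the exponent in Theorem 4 is $O(\varepsilon^{-3}\log(1/\varepsilon))$. ∎
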